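\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\par\smallskip\noindent\textit{#1.}\ }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\Pl}[1]{\mathsf{P}_{#1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Lst}{\mathrm{List}}

\title{\LARGE \bf
Security in zero-sum turn games under finite computation:\\
state feedback versus memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Turn games have saddle-point policies that depend only on the current
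state, which is what justifies learning a $Q$-function. We show, under
standard hardness assumptions, that state feedback can forfeit almost
all security once policies must be computed by polynomial-size
circuits, even with randomization and unlimited training. We construct
deterministic games with perfect information in which a simple policy
with logarithmically many bits of memory beats every opponent with
probability tending to one, whereas, for infinitely many game sizes,
polynomial-size state feedback guarantees almost nothing. Such games
exist if and only if $\PSPACE\not\subseteq\Ppoly$. If one-way
functions exist, the failure occurs even against ``blind'' opponents,
which replay a fixed sequence of moves. Under that assumption we
determine how much memory is needed against them: with horizon $H$,
binary actions, and polynomial-size controllers with polynomially many
memory states $M$, the worst-case gap between the players' security
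levels is $\Theta(\min\{1,\sqrt{H/M}\})$. Under the same assumption,
protecting a state-feedback policy against $N$ given opponents ($N$
polynomial) can require size $\Omega(N/\log N)$. Thus, in the worst
case, no representation of the $Q$-function scales with $N$
appreciably better than a table.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a zero-sum turn game, dynamic programming produces a saddle-point
in state-feedback policies~\cite{shapley,adh}. A player therefore
gains nothing by remembering how the current state was reached, and
learning algorithms rely on this fact when they search for a
$Q$-function or a policy network. In large games these functions
cannot be tabulated. They are stored in compact form, possibly
combined with lookahead search~\cite{silver}, and the resulting
policies need not be secure. Superhuman Go programs have been defeated
by much weaker opponents~\cite{wang}, even after being trained against
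earlier attacks~\cite{tseng}.

Anderson, Darken, and Hespanha~\cite{adh} proposed a goal that is
suited to limited computation: security levels that hold against given
sets of opponent policies. They obtain such levels with an
``opponent-informed'' form of $Q$-learning, and close by asking what
effect the representation of the $Q$-function has. One would hope that
a good representation extends protection to a large family of simple
opponents, without storing a separate answer to each of them.

This paper asks whether state feedback remains adequate for security
when computation is limited. This is different from asking whether
games are hard to solve. In all the games that we construct, the first
player can obtain the desired security level with a very simple
policy: pick a string at random and remember it. What is hard is to
obtain that level \emph{as a function of the state}. We model policies
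as randomized circuits of polynomial size, with no restriction on how
they are found (see Section~\ref{sec:games}). This covers greedy and
Boltzmann policies derived from polynomial-size neural networks, with
or without polynomial-time search at each move.

We start in Section~\ref{sec:memory} from what is possible. Call a
policy ``blind'' if it replays a fixed sequence of moves. By a
classical sampling argument, every game with horizon $H$ has a pair of
small controllers with $M$ memory states whose security levels against
all blind opponents are separated by a gap of at most $2\sqrt{H/M}$.
In Section~\ref{sec:recall} we build the game behind all our lower
bounds. One player must make an unpredictable choice and later repeat
it. The choice remains determined by the state, but the opponent
encodes it in a form that a small circuit cannot read.

Section~\ref{sec:all} treats security against all opponents. We prove
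that polynomial-size state feedback can lose almost the entire
security level available with $O(\log H)$ bits of memory, for
infinitely many game sizes, if and only if
$\PSPACE\not\subseteq\Ppoly$. In other words, the restriction to state
feedback is harmless only if all games with efficient rules and
polynomial horizon have small \emph{exact} solutions.

The remaining results assume that one-way functions exist. In
Section~\ref{sec:blind} we give games in which every polynomial-size
state-feedback policy, on either side, loses with probability
$1-O(\log H/H)$ to a blind opponent. We also show that the rate
$\sqrt{H/M}$ is optimal for controllers whose size and number of
memory states are polynomial. Hence, in the worst case,
$\log_2(H/\epsilon^2)\pm O(1)$ bits of memory are necessary and
sufficient for a small, at least inverse-polynomial, gap $\epsilon$.
Section~\ref{sec:lists} returns to the question in~\cite{adh}. A
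state-feedback policy protected against $N$ given blind opponents may
need size $\Omega(N/\log N)$, whereas size $O(H\log N)$ suffices with
memory for any fixed gap. If the given opponents choose their move
sequences at random, two of them already rule out polynomial size.

These are worst-case results for games designed for the purpose. They
exclude general guarantees for any compact representation of the
$Q$-function, but make no claim about a particular game such as Go.

\subsection{Related work}

\emph{Compact policies} for succinctly described Markov decision
processes were studied in~\cite{allender,liberatore}, where
complexity assumptions are used to exclude small optimal or
near-optimal policies. Those results do not separate small
state-feedback policies from small policies with memory.

\emph{Mixtures with small support} were introduced
in~\cite{althofer,liptonyoung}, and the dependence of the support size
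on the accuracy is known to be tight for matrix
games~\cite{kleinyoung}. Our upper bound with memory is an application
of~\cite{althofer,liptonyoung}. A lower bound on supports does not
give a lower bound on memory, because a memoryless randomized policy
can have exponentially large support and can read its past from the
state. Population methods~\cite{lanctot} also output mixtures. The
lower bounds in~\cite{zhangsandholm} concern the number of iterations
of one such method, rather than the existence of a small output.

\emph{History-dependent policies} are returned by some self-play
algorithms~\cite{bai}, although in tabular zero-sum games Markov
policies can be learned efficiently as well~\cite{li}. Stationary
equilibria are hard to compute in general-sum games~\cite{dgz}, and
memory can be needed when the objective is more
complex~\cite{dantam} or observations are
corrupted~\cite{kaplowitz}. None of these features is present here.

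Games with \emph{imperfect recall} may have no equilibrium in
behavioral policies~\cite{kuhn,wichardt}. We borrow from these
examples the device of asking a player to repeat a forgotten random
choice. The idea that cryptography can play the role of information
sets appears in~\cite{hps}. Our games have perfect information, and
the loss of recall is forced on a bounded player by the opponent. The
tools used for this are credited where they appear.

\section{Zero-sum turn games}\label{sec:games}

We consider deterministic turn games with actions $a_t\in\bits$, which
form a special case of the model in~\cite{adh}. Each nonterminal state
belongs to one of the players $\Pl1$, $\Pl2$. Starting from a fixed
state $s_1$, the owner of $s_t$ selects $a_t$ and the game moves to
$s_{t+1}=f(s_t,a_t)$. States are bit strings with a field that holds
the time $t$. After at most $H$ moves the game reaches a terminal
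state, which names a winner. We write $J(\pi_1,\pi_2)$ for the
probability that $\Pl1$ wins. Unless qualified, a \emph{policy} may be
randomized, history-dependent, and of any complexity. Backward
induction shows that one of the players has a pure state-feedback
policy that wins against every policy.

A family of games indexed by $n\ge4$ is \emph{efficient} if the
horizon, the length of the states, and the size of a Boolean circuit
that computes the rules (owner, successor, and winner) are bounded by
a polynomial in $n$. Gates have fan-in at most two, and the
\emph{size} of a circuit counts its gates and the inputs that it
reads.

\subsection{Policies with limited computation}

An \emph{$M$-state controller} is a circuit that is evaluated at every
time step, including the opponent's turns. It receives $s_t$, a memory
value $m_t\in\{1,\dots,M\}$, and fresh fair coins. It returns
$m_{t+1}$ and an action, which is used if the player owns $s_t$.
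Initially $m_1=1$. A \emph{state-feedback circuit} is a controller
with $M=1$.

A \emph{blind policy} is given by a string $w\in\bits^H$ and plays
$w_t$ whenever it is to move at time $t$. It is a pure state-feedback
circuit of size $O(H)$. The set of blind policies is denoted by $\Bl$.

\subsection{Security levels and their gap}

Given finite sets of policies $\Pi_1$, $\Pi_2$, the \emph{security
gap} of a pair $(\pi_1,\pi_2)$, which need not belong to these sets,
is
\begin{align}\label{eq:gap}
  \Delta(\pi_1,\pi_2):=\max_{\alpha\in\Pi_1}J(\alpha,\pi_2)
  -\min_{\beta\in\Pi_2}J(\pi_1,\beta).
\end{align}
We have $\Delta\le0$ exactly when a single number is a valid security
level for $\pi_1$ against $\Pi_2$ and for $\pi_2$ against $\Pi_1$.
This is the kind of protection obtained in~\cite{adh}, where that
number is read from the $Q$-function. At the other extreme,
$\Delta\approx1$ means that each of the two policies almost always
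loses to some opponent in the given sets.

\section{Protection using tables or memory}\label{sec:memory}

The next result gives two ways to obtain a small gap, and serves as
the benchmark for our lower bounds. Its second part is the sampling
argument of~\cite{althofer,liptonyoung}.

\begin{lemma}[Upper bounds]\label{le:upper}
  Consider a game with $b$-bit states and nonempty sets
  $\Pi_1,\Pi_2\subset\Bl$ with at most $N$ elements each.

  (i) There are pure state-feedback circuits of size $O(NHb)$ with
  $\Delta\le0$.

  (ii) For every $M\ge1$ there are $M$-state controllers of size
  $O(MH)$ with $\Delta\le2\sqrt{\ln(2N)/M}$. In particular, for
  $\Pi_1=\Pi_2=\Bl$ and $H\ge3$,
  \begin{align}\label{eq:upper}
    \Delta\le2\sqrt{H/M}.
  \end{align}
\end{lemma}

\begin{pf}{Proof}
  For (i), take a pure state-feedback saddle-point of the whole game.
  Each of its policies visits at most $NH$ nonterminal states against
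  the opposing set, and it suffices to tabulate its actions there.

  For (ii), let $v$ be the value of the matrix game $J$ on
  $\Pi_1\times\Pi_2$ and let $M'$ be the power of two in $(M/2,M]$.
  Draw $M'$ policies independently from an optimal mixed strategy of
  $\Pl1$, and set $\epsilon:=\sqrt{\ln(2N)/(2M')}$. By Hoeffding's
  inequality, their average reward against a fixed $\beta\in\Pi_2$ is
  below $v-\epsilon$ with probability at most $1/(2N)$. Some sample
  therefore has average reward at least $v-\epsilon$ against all of
  $\Pi_2$. The controller tabulates this sample, draws a uniform index
  at time 1, stores it, and follows the corresponding policy. The same
  construction for $\Pl2$ gives $\Delta\le2\epsilon$. Finally,
  $\ln(2^{H+1})\le H$ for $H\ge3$.
\end{pf}

\begin{remark}[Randomization]
  Any play against a pure policy can be reproduced by a blind
  opponent, so for pure policies security against $\Bl$ is the same as
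  security against all opponents. The controller in (ii) escapes this
  by randomizing, and uses memory only to hold its random index. If
  the state listed the player's past actions, the index could instead
  be redrawn at each step among those consistent with that
  list~\cite{kuhn}. A lower bound must therefore prevent the player
  from using the state as memory.
\end{remark}

\section{A game that forces a player to forget}\label{sec:recall}

\subsection{Sealed envelopes}

An \emph{envelope system} for $\ell$-bit contents consists of a map
$\chi:\bits^k\to\bits^\ell\cup\{\bot\}$ and an \emph{opening
procedure} for claims of the form $\chi(y)=u$. The procedure is a
sequence of moves by the two players, on a fixed schedule, after which
a circuit examines $y$, $u$, and these moves, and accepts or rejects.
The map $\chi$ itself may be hard to compute. Contents shorter than
$\ell$ bits are padded with zeros. We require two properties:
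\begin{itemize}
\item If $\chi(y)=u$, then $\Pl2$ has a pure strategy that forces
  acceptance, whatever $\Pl1$ does.
\item If $\chi(y)\ne u$ and $\Pl1$ moves uniformly at random, then the
  probability of acceptance is at most $\eta$, whatever $\Pl2$ does.
\end{itemize}
The system is \emph{non-interactive} if $\Pl1$ has no moves in the
procedure. It is \emph{$(S,\epsilon)$-hiding} if there are a
distribution $D$ on $\bits^k$ and, for each $u\in\bits^\ell$, a
distribution $D_u$ on $\chi^{-1}(u)$ such that
\begin{align}\label{eq:hiding}
  \big|\E_{y\sim D_u}[T(y)]-\E_{y\sim D}[T(y)]\big|\le\epsilon
\end{align}
for every $u$ and every circuit $T$ of size at most $S$ with one
output bit. By averaging, \eqref{eq:hiding} also holds for circuits
that toss coins.

\subsection{The recall game}

Fix an envelope system and a matrix
$W:\bits^d\times\bits^\ell\to\bits$, with $d\le\ell$. We denote its
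rows by $c$ and its columns by $g$. The \emph{recall game} for $W$ has
the following five stages. Strings are entered one bit per move, and
every move is appended to the state, so that both players see it.
\begin{enumerate}
\item $\Pl2$ enters an envelope $y\in\bits^k$.
\item $\Pl1$ enters a row $c\in\bits^d$.
\item $\Pl2$ enters a column $g$, an envelope $z$, and a pad
  $p\in\bits^d$. The opening procedure is run for $\chi(y)=g$ and for
  $\chi(z)=p$. One further dummy move has the following effect. If
  either opening was rejected, $\Pl1$ wins. Otherwise, if $W(c,g)=0$,
  $\Pl2$ wins. Otherwise, everything in the state except the time is
  replaced by $(z,e)$, where $e:=c\oplus p$.
\item $\Pl1$ enters a row $c'$.
\item $\Pl2$ enters $p'\in\bits^d$ and the opening procedure is run
  for $\chi(z)=p'$. If it accepts and $c'\ne e\oplus p'$, then $\Pl2$
  wins. Otherwise $\Pl1$ wins.
\end{enumerate}
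It is important that $y$ is erased in Stage~3. If it were kept, $\Pl1$
could choose $c$ as a function of $y$ and recompute it in Stage~4.

For a player who remembers $c$, the recall game is essentially no
worse than the matrix game $W$.

\begin{lemma}[Remembering the row]\label{le:remember}
  Let $\pi_1^\circ$ be the policy that draws $c$ uniformly, enters it
  in Stages 2 and 4, and moves uniformly at random in the openings.
  For every policy $\pi_2$,
  \begin{align}\label{eq:remember}
    J(\pi_1^\circ,\pi_2)\ge\min_g\,2^{-d}\sum_cW(c,g)-3\eta .
  \end{align}
  Consequently, for every $\pi_2$, some blind policy that enters the
  same row twice satisfies the same bound.
\end{lemma}

\begin{pf}{Proof}
  The probability that some false claim is accepted is at most
  $3\eta$. Outside this event $\Pl2$ cannot win in Stage~5, since
  acceptance gives $p'=\chi(z)=p$ and so $e\oplus p'=c=c'$. It can win
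  in Stage~3 only if $\chi(y)\ne\bot$ and $W(c,\chi(y))=0$. The row
  $c$ is independent of $y$, which proves~\eqref{eq:remember}. The
  last statement holds because $\pi_1^\circ$ is a mixture of such
  blind policies.
\end{pf}

When $\chi(y)=g$ and $\chi(z)=p$, let $\beta[g,y,p,z]$ be the policy
for $\Pl2$ that enters these four strings, enters $p'=p$, and forces
acceptance in all three openings. It is a pure state-feedback policy,
and it is blind when the envelope system is non-interactive. Let
$\bar\beta_g$ be the mixture of these policies obtained by drawing
$y\sim D_g$ and, independently, $p$ uniform and $z\sim D_p$. The next
result reduces an arbitrary controller to two vectors that do not
depend on the opponent: how often it picks each row, and how well it
can recall it.

\begin{lemma}[Forgetting the row]\label{le:forget}
  There is an absolute constant $C_0$ with the following property.
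  Suppose that the rules and $W$ have circuits of size $R$, that
  $\pi_1$ is an $M$-state controller of size $s$, and that the
  envelopes are $(S,\epsilon)$-hiding with
  \begin{align}\label{eq:S}
    S\ge C_0MH(s+R).
  \end{align}
  Then there are a probability distribution $\lambda$ on the rows and
  a function $q$ with
  \begin{align}\label{eq:q}
    0\le q(c)\le1,\quad\forall c,\qquad \sum_cq(c)\le M,
  \end{align}
  such that, for every column $g$,
  \begin{align}\label{eq:forget}
    J(\pi_1,\bar\beta_g)\le\sum_c\lambda(c)q(c)W(c,g)+2\epsilon .
  \end{align}
  Moreover, $\lambda$ is the distribution of the row that $\pi_1$
  enters in Stage~2 when $y\sim D$.
\end{lemma}

\begin{pf}{Proof}
  We define two randomized circuits. The circuit $\Row(y)$ simulates
  Stages 1 and 2, with $\Pl2$ entering $y$, and returns the row
  entered by $\pi_1$. The circuit $\Lst(z,e)$ simulates Stage~4 from
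  the state $(z,e)$ once for each of the $M$ memory values, with
  independent coins, and returns the set of at most $M$ rows entered.

  Against $\beta[g,y,p,z]$ all openings are accepted, so $\Pl1$ wins
  only if $W(c,g)=1$ and $c'=c$. The row $c$ has the distribution of
  $\Row(y)$. Now condition on everything up to the end of Stage~3. The
  memory value at that point may depend on all that the controller has
  seen, including $p$ and the openings, but it is one of the $M$
  values tried by $\Lst$. Since Stage~4 uses fresh coins, the
  conditional probability that $c'=c$ is at most the probability that
  $c\in\Lst(z,c\oplus p)$. Therefore $J(\pi_1,\beta[g,y,p,z])$ is at
  most the probability that the following test succeeds:
  \begin{align}\label{eq:test}
    c:=\Row(y);\quad W(c,g)=1\ \text{and}\ c\in\Lst(z,c\oplus p).
  \end{align}
  This test does not simulate any opening. It uses at most $(M+1)H$
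  evaluations of the controller and of the rules, one evaluation of
  $W$, and $M$ comparisons, so its size is at most $S$ for a suitable
  $C_0$.

  Draw $(y,p,z)$ as in $\bar\beta_g$. For each fixed $(p,z)$, the test
  is a circuit with input $y$. By~\eqref{eq:hiding}, replacing
  $y\sim D_g$ with $y\sim D$ changes its success probability by at
  most $\epsilon$. Next, for each fixed $(y,p)$, replacing $z\sim D_p$
  with $z\sim D$ changes it by at most $\epsilon$ again.

  After these replacements $c$, $z$, and $p$ are independent, $c$ has
  distribution $\lambda$, and $p$ is uniform. Hence $e=c\oplus p$ is
  uniform and independent of $(c,z)$. The success probability
  of~\eqref{eq:test} is now the sum in~\eqref{eq:forget}, with
  \begin{align*}
    q(c):=\Pr\big(c\in\Lst(z,e)\big),\qquad z\sim D,\ e\ \text{uniform}.
  \end{align*}
  Finally, $\sum_cq(c)$ is the expected size of $\Lst(z,e)$, which is
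  at most $M$.
\end{pf}

\begin{remark}[Recent history]
  Policies are sometimes given the last $h$ states as input.
  Lemma~\ref{le:forget} extends to them if $h$ dummy moves, which
  change only the time, are inserted before Stage~4. The states
  visible at the start of that stage are then functions of $(z,e)$.
\end{remark}

\subsection{The avoidance matrix}

Let $L\ge2$ be a power of two, $d:=2\log_2L$, and $\ell:=Ld$, so that
there are $L^2$ rows and a column is a list of $L$ rows. The
\emph{avoidance matrix} has $W(c,g)=1$ exactly when $c$ is not in the
list $g$.

\begin{proposition}\label{prop:avoid}
  Every column of the avoidance matrix has mean at least $1-1/L$. If
  $q$ satisfies~\eqref{eq:q} and $g$ consists of $L$ independent draws
  from a distribution $\lambda$, then
  \begin{align*}
    \E_g\Big[\sum_c\lambda(c)q(c)W(c,g)\Big]\le M/L .
  \end{align*}
\end{proposition}

\begin{pf}{Proof}
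  A column excludes at most $L$ of the $L^2$ rows. The expectation
  equals $\sum_cq(c)\lambda(c)(1-\lambda(c))^L$, and
  $t(1-t)^L\le t\exp(-tL)\le1/L$ for $t\in[0,1]$.
\end{pf}

\section{Security against all opponents}\label{sec:all}

Recall that $\PSPACE$ is the class of languages decidable in
polynomial space and $\Ppoly$ is the class of languages decided by
polynomial-size circuits.

\begin{theorem}[State feedback versus memory]\label{th:all}
  We have $\PSPACE\not\subseteq\Ppoly$ if and only if there is an
  efficient family of games with both of the following properties.

  (i) $\Pl1$ has a polynomial-size controller with at most $4n^2$
  memory states that reads only the time from the state, and wins with
  probability at least $1-2/n$ against every policy.

  (ii) For every polynomial $P$ there are infinitely many $n$ for
  which every state-feedback circuit for $\Pl1$ of size at most $P(n)$
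  wins with probability at most $2/n$ against some pure state-feedback
  policy.
\end{theorem}

The assumption in this theorem is about worst-case complexity, whereas
hiding is an average-case property. We can bridge the two because the
distributions $D_u$ need not be easy to sample. Given a language
$\Lambda$, let an envelope be a tuple $y=(y_1,\dots,y_\ell)$ of
$n$-bit strings and let the $i$th bit of $\chi(y)$ indicate whether
$y_i\in\Lambda$. The following proposition uses the minimax argument
for hard distributions from~\cite{liptonyoung,impagliazzo}.

\begin{proposition}\label{prop:hard}
  There is an absolute constant $C_1$ such that, for $S\ge1$ and
  $\epsilon\in(0,1)$, these envelopes are $(S,\epsilon)$-hiding
  whenever $\Lambda\cap\bits^n$ has no circuit of size at most
  $C_1nS\ell^2/\epsilon^2$.
\end{proposition}

\begin{pf}{Proof of Proposition~\ref{prop:hard}}
  Let $A_1:=\Lambda\cap\bits^n$, $A_0:=\bits^n\setminus A_1$, and
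  $\delta:=\epsilon/\ell$. Both sets are nonempty, since otherwise a
  constant circuit decides $A_1$. Consider the finite matrix game in
  which the minimizer picks $(x_0,x_1)\in A_0\times A_1$, the
  maximizer picks a circuit $T$ of size at most $S$ or the negation of
  one, and the payoff is $T(x_1)-T(x_0)$.

  Suppose that its value exceeds $\delta$. Under an optimal mixed
  strategy for the maximizer, $\tau(x):=\E[T(x)]$ satisfies
  $\min_{A_1}\tau-\max_{A_0}\tau>\delta$. Draw
  $K:=\lceil2(n+1)/\delta^2\rceil$ circuits from this strategy. For
  each $x$, their average differs from $\tau(x)$ by at least
  $\delta/2$ with probability at most
  $2\exp(-K\delta^2/2)<2^{-n}$. Some sample is thus accurate at every
  $x$. Comparing its sum with a threshold decides $A_1$ with a circuit
  of size $O(KS)$, which contradicts the hypothesis if $C_1$ is large
  enough.

  The value is therefore at most $\delta$. Let $\mu_0$, $\mu_1$ be the
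  marginals of an optimal mixed strategy for the minimizer. No circuit
  of size $S$ distinguishes them with advantage above $\delta$. Set
  $D_u:=\mu_{u_1}\times\dots\times\mu_{u_\ell}$ and
  $D:=\mu_0\times\dots\times\mu_0$. We pass from $D_u$ to $D$ one
  coordinate at a time. Conditioned on the other coordinates, which
  can be hard-wired, each step changes the expectation of a circuit of
  size $S$ by at most $\delta$. This proves~\eqref{eq:hiding}.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{th:all}}
  Suppose that $\Lambda\in\PSPACE\setminus\Ppoly$ and use the
  envelopes above. Deciding whether $\chi(y)=u$ is a problem in
  $\PSPACE$. By~\cite{lfkn,shamir} (see also~\cite[Ch.~8]{ab}), every
  such problem has an interactive proof with a polynomial-time
  verifier whose messages are its coin tosses, such that the honest
  prover has a true claim accepted for all coin tosses, and no prover
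  has a false claim accepted with probability above $2^{-n}$. We use
  this proof as the opening procedure, with messages padded to fixed
  lengths and with $\Pl1$ supplying the coins. Thus $\eta=2^{-n}$.

  Let $L$ be the power of two in $[n,2n)$ and take the recall game for
  the avoidance matrix. This family is efficient. The policy
  $\pi_1^\circ$ is a controller with $L^2\le4n^2$ memory states that
  reads only the time. By Lemma~\ref{le:remember} and
  Proposition~\ref{prop:avoid}, it wins with probability at least
  $1-1/n-3\cdot2^{-n}\ge1-2/n$, which proves (i).

  Given $P$, let $S$ be the right-hand side of~\eqref{eq:S} with $M=1$
  and $s=P(n)$, and let $\epsilon:=1/(2n)$. The size bound in
  Proposition~\ref{prop:hard} is then polynomial in $n$. Since
  $\Lambda\notin\Ppoly$, the envelopes are $(S,\epsilon)$-hiding for
  infinitely many $n$. For these $n$, and any state-feedback circuit
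  $\pi_1$ of size at most $P(n)$, Lemma~\ref{le:forget} and
  Proposition~\ref{prop:avoid} give a column $g$ with
  $J(\pi_1,\bar\beta_g)\le1/L+1/n\le2/n$. Some pure policy in the
  mixture $\bar\beta_g$ satisfies the same bound, which proves (ii).

  Conversely, suppose that $\PSPACE\subseteq\Ppoly$. Given the circuit
  for the rules, the horizon in unary, and a state, depth-first search
  finds an optimal action in polynomial space. Every efficient family
  therefore has optimal pure state-feedback circuits of polynomial
  size. If (i) holds, then $\Pl2$ has no policy that always wins, so
  the optimal circuit for $\Pl1$ always wins and (ii) fails.
\end{pf}

\section{Security against blind opponents}\label{sec:blind}

The opponent in Theorem~\ref{th:all} acts as the prover in an
interactive proof and may need enormous computation. We now show that,
under a stronger assumption, it needs no computation during play and
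does not have to look at the game.

\begin{assumption}[One-way functions]\label{as:owf}
  There is a polynomial-time computable function that no family of
  polynomial-size circuits inverts, on the image of a uniform input,
  with more than negligible probability.
\end{assumption}

\begin{theorem}[Memory needed against blind opponents]\label{th:blind}
  Under Assumption~\ref{as:owf} there are two efficient families of
  games and a constant $\kappa>0$ such that the following holds for
  every polynomial $P$ and all sufficiently large $n$. Let
  $\Pi_1=\Pi_2=\Bl$, let $\pi_1$ be any $M$-state controller for which
  both $M$ and the size are at most $P(n)$, and let $\pi_2$ be any
  policy.

  (i) In the first family, $H=\Theta(n\log n)$ and
  \begin{align*}
    \min_{\beta\in\Bl}J(\pi_1,\beta)\le\frac{M+1}{n},\qquad
    \max_{\alpha\in\Bl}J(\alpha,\pi_2)\ge1-\frac1n .
  \end{align*}
  Given the rules, a random blind policy that meets the first bound in
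  expectation can be generated in polynomial time from fewer than $2n$
  games against $\pi_1$.

  (ii) In the second family, $H=\Theta(n)$ and
  \begin{align}\label{eq:lower}
    \Delta(\pi_1,\pi_2)\ge\kappa\min\big\{1,\sqrt{H/M}\big\}.
  \end{align}
\end{theorem}

For $M=1$, part (i) gives $\Delta\ge1-3/n$, which is almost the
largest gap possible. Part (ii) matches~\eqref{eq:upper} up to a
constant factor. In the worst case, a controller that observes every
state and updates its memory at every step thus does no better, up to
that factor, than one that stores a random index and plays blindly.

To prove (ii) we need an efficiently computable matrix whose columns
are all nearly balanced, but in which every concentrated vector is
correlated with some column. We adapt the buckets and random signs of
the count sketch~\cite{ccf}. Let $L\ge2$ be a power of two and
$\mathbb F$ the field with $2^L$ elements, with a fixed basis and
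trace map $\Tr:\mathbb F\to\bits$. Rows are elements $c\in\mathbb F$
and columns are tuples
$g=(h_0,\dots,h_4,\theta)\in\mathbb F^5\times\{-1,1\}^L$, so that
$d=L$ and $\ell=6L$. The \emph{bucket} $j(c)$ is given by the first
$\log_2L$ coordinates of $h_4c$. The \emph{sketch matrix} is defined
by
\begin{align*}
  \xi(c)&:=(-1)^{\Tr(c^5+h_3c^3+h_2c^2+h_1c+h_0)},\\
  W(c,g)&:=\big(1-\theta_{j(c)}\,\xi(c)\big)/2 .
\end{align*}

\begin{proposition}\label{prop:sketch}
  Every column of the sketch matrix has mean at least
  $\frac12-2\sqrt L\,2^{-L/2}$. For every distribution $\lambda$ and
  every $q$ satisfying~\eqref{eq:q}, there is a column $g$ with
  \begin{align}\label{eq:sketch}
    \sum_c\lambda(c)q(c)W(c,g)
    \le\frac12-\frac1{24}\min\big\{1,\sqrt{L/M}\big\}.
  \end{align}
\end{proposition}

\begin{pf}{Proof of Proposition~\ref{prop:sketch}}
  View $\theta$ as a function on $\bits^{\log_2L}$. By Parseval's
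  identity and the Cauchy--Schwarz inequality, the absolute values of
  its Fourier coefficients add up to at most $\sqrt L$. Since $j$ is
  linear over $\bits$, the function $c\mapsto\theta_{j(c)}$ is a
  combination of characters $(-1)^{\Tr(uc)}$, $u\in\mathbb F$, with
  the same bound on the coefficients. Weil's
  bound~\cite[Thm.~5.38]{ln} states that
  $|\sum_c(-1)^{\Tr(\phi(c))}|\le(\deg\phi-1)2^{L/2}$ for every
  polynomial $\phi$ over $\mathbb F$ of odd degree. Adding $uc$ to the
  polynomial that defines $\xi$ leaves its degree equal to five. Hence
  $|\sum_c\theta_{j(c)}\xi(c)|\le4\sqrt L\,2^{L/2}$, which proves the
  first statement.

  For the second, let $x(c):=\lambda(c)q(c)$ and
  $Z_i:=\sum_{c:j(c)=i}x(c)\xi(c)$. For any $h_0,\dots,h_4$, choosing
  $\theta_i$ to be the sign of $Z_i$ gives
  \begin{align}\label{eq:Z}
    \sum_cx(c)W(c,g)=\frac12\sum_cx(c)-\frac12\sum_i|Z_i| .
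  \end{align}
  The set $A:=\{c:q(c)\ge1/2\}$ has at most $2M$ elements. If
  $\lambda(A)\le1/2$, then $\sum_cx(c)\le3/4$ and~\eqref{eq:Z} is at
  most $3/8$, which implies~\eqref{eq:sketch}. We may thus assume that
  $\lambda(A)>1/2$, so that $\sum_{c\in A}x(c)\ge1/4$.

  Draw $h_0,\dots,h_4$ independently and uniformly, and first
  condition on $h_4$. By polynomial interpolation the signs $\xi(c)$
  are uniform and four-wise independent. With
  $\sigma_i^2:=\sum_{c:j(c)=i}x(c)^2$, we get $\E[Z_i^2]=\sigma_i^2$
  and $\E[Z_i^4]\le3\sigma_i^4$. As in~\cite{berger}, H\"older's
  inequality $\E[Z_i^2]\le\E[|Z_i|]^{2/3}\E[Z_i^4]^{1/3}$ then yields
  $\E[|Z_i|]\ge\sigma_i/\sqrt3$.

  For $c\in A$, let $\nu(c)$ be the number of elements of $A$ in the
  bucket of $c$. The Cauchy--Schwarz inequality, applied within each
  bucket, gives
  \begin{align*}
    \sum_i\sigma_i\ge\sum_{c\in A}\frac{x(c)}{\sqrt{\nu(c)}} .
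  \end{align*}
  Two distinct rows share a bucket with probability $1/L$ over $h_4$,
  so $\E[\nu(c)]\le1+2M/L\le3\max\{1,M/L\}$. By Jensen's inequality,
  \begin{align*}
    \E\Big[\sum_i|Z_i|\Big]
    \ge\frac1{\sqrt3}\cdot\frac14\cdot
    \frac{\min\{1,\sqrt{L/M}\}}{\sqrt3}.
  \end{align*}
  Some choice of $h_0,\dots,h_4$ attains at least this expectation.
  Since $\sum_cx(c)\le1$, \eqref{eq:sketch} follows
  from~\eqref{eq:Z}.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{th:blind}}
  We use a version of Naor's commitment scheme~\cite{naor} as the
  envelope system. Let $k:=\ell+3n$, where $\ell$ is polynomial in
  $n$. By~\cite{hill}, Assumption~\ref{as:owf} provides a
  polynomial-time map $G:\bits^n\to\bits^k$ whose output on a uniform
  input no polynomial-size circuit family distinguishes from a uniform
  string with more than negligible advantage. Identify $\bits^k$ with
  the field of $2^k$ elements, and embed the contents $u$ in it by
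  padding with zeros. There are at most $2^{\ell+2n}<2^k$ field
  elements $\rho$ for which
  \begin{align*}
    \rho u+G(r)=\rho u'+G(r')
  \end{align*}
  has a solution with $u\ne u'$, because $u+u'$, $r$, and $r'$
  determine $\rho$. Fix any other $\rho$ as a constant of the rules.
  Let $\chi(y)$ be the unique $u$ such that $y=\rho u+G(r)$ for some
  $r$, or $\bot$ if there is none. To open an envelope, $\Pl2$ enters
  $r$ and the rules check this equation. The system is non-interactive
  with $\eta=0$, and the recall game has horizon $\Theta(\ell+n)$.

  Let $D_u$ be the distribution of $\rho u+G(r)$ for uniform $r$, and
  let $D$ be uniform. A circuit that distinguishes $D_u$ from $D$
  becomes, after the constant $\rho u$ is added to its input, a
  circuit that distinguishes the output of $G$ from uniform. Hence,
  whenever $S$ and $1/\epsilon$ are polynomially bounded, the system
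  is $(S,\epsilon)$-hiding for all large $n$. In particular,
  Lemma~\ref{le:forget} applies to every controller in the statement.
  Let $L$ be the power of two in $[n,2n)$.

  For (i), take the avoidance matrix and $\epsilon:=1/(2n)$. The bound
  for $\pi_2$ follows from Lemma~\ref{le:remember}. To attack $\pi_1$,
  play $L$ games in which $y$ is uniform, and let $g$ be the list of
  rows that $\pi_1$ enters in Stage~2. These are independent draws
  from $\lambda$. Then draw a blind policy from $\bar\beta_g$, which
  takes two evaluations of $G$. By Lemma~\ref{le:forget} and
  Proposition~\ref{prop:avoid}, the expected reward of $\pi_1$ against
  it is at most $M/L+1/n\le(M+1)/n$.

  For (ii), take the sketch matrix and $\epsilon:=1/(200P(n))$.
  Lemmas~\ref{le:remember} and~\ref{le:forget} and
  Proposition~\ref{prop:sketch} give
  \begin{align*}
    \Delta\ge\frac1{24}\min\big\{1,\sqrt{L/M}\big\}
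    -2\epsilon-2\sqrt L\,2^{-L/2}.
  \end{align*}
  The minimum is at least $1/P(n)$, and for large $n$ the two
  subtracted terms add up to at most $1/(50P(n))$. Thus
  $\Delta\ge\frac1{48}\min\{1,\sqrt{L/M}\}$, and~\eqref{eq:lower}
  follows from $H=O(L)$.
\end{pf}

\begin{remark}[Assumptions]
  Some hardness assumption is unavoidable in Theorem~\ref{th:blind}:
  if $\PSPACE\subseteq\Ppoly$, then polynomial-size state-feedback
  circuits achieve $\Delta\le0$. A worst-case assumption already gives
  blind opponents for infinitely many $n$. Indeed, if the language
  $\Lambda\notin\Ppoly$ in Section~\ref{sec:all} can be chosen in
  $\mathsf{NP}\cap\mathsf{coNP}$, then envelopes are opened by
  entering certificates, and the opponent in
  Theorem~\ref{th:all}(ii) is blind.
\end{remark}

\section{Protection against given sets of policies}\label{sec:lists}

The set $\Bl$ is exponentially large, whereas opponent-informed
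exploration starts from explicit lists of policies. By
Lemma~\ref{le:upper}(i), a table whose size is linear in the length of
the lists provides protection against blind policies. The next result
shows that this dependence cannot be improved by more than a
logarithmic factor, whatever the representation.

\begin{theorem}[Size of a protected policy]\label{th:lists}
  Suppose that Assumption~\ref{as:owf} holds.

  (i) For every $\gamma\in(0,1)$ there are an efficient family with
  $H=\Theta(n)$ and a constant $\kappa>0$ with the following property.
  For every polynomially bounded $N=N(n)\ge n$ and all large $n$,
  there are sets $\Pi_1,\Pi_2\subset\Bl$ with at most $N$ elements
  each such that $\Delta(\pi_1,\pi_2)\ge1-\gamma$ for every
  state-feedback circuit $\pi_1$ of size at most $\kappa N/\log N$ and
  every policy $\pi_2$.

  (ii) There is an efficient family with a set $\Pi_1$ of two blind
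  policies, and a set $\Pi_2$ of two mixtures of blind policies, each
  sampled by a polynomial-size circuit, with the following property.
  For every polynomial $P$ and all large $n$, we have
  $\Delta(\pi_1,\pi_2)\ge1/4-1/n$ for every state-feedback circuit
  $\pi_1$ of size at most $P(n)$ and every policy $\pi_2$.
\end{theorem}

In both parts the sets are fixed before $\pi_1$ is chosen, so training
may use their complete description. The two opponents in (ii) keep the
move sequence that they draw, and so are not themselves state-feedback
policies.

\begin{pf}{Proof}
  We use the envelopes from the proof of Theorem~\ref{th:blind}.

  For (i), take the avoidance matrix with a constant power of two
  $L\ge4/\gamma$. Then $\ell$ is constant and states have $O(n)$ bits.
  Let $\Pi_1$ contain, for each of the $L^2$ rows, a blind policy that
  enters it twice. By Lemma~\ref{le:remember}, the maximum
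  in~\eqref{eq:gap} is at least $1-1/L$. To form $\Pi_2$, draw
  $K:=\lfloor N/2^\ell\rfloor$ blind policies independently from
  $\bar\beta_g$, for each of the $2^\ell$ columns $g$.

  Fix a state-feedback circuit $\pi_1$ of size at most
  $s:=\kappa N/\log N$. By Lemma~\ref{le:forget} with
  $\epsilon=1/(2L)$ and Proposition~\ref{prop:avoid}, there is a
  column $g$, depending only on $\pi_1$, with
  $J(\pi_1,\bar\beta_g)\le2/L$. By Hoeffding's inequality, the average
  reward of $\pi_1$ against the $K$ policies drawn for this column
  exceeds $3/L$ with probability at most
  $\exp(-2K/L^2)=\exp(-\Omega(N))$. The number of circuits of size at
  most $s$ is $\exp(O(s\log(s+n)))=\exp(O(\kappa N))$. For small
  $\kappa$, a union bound gives one set $\Pi_2$ for which the minimum
  in~\eqref{eq:gap} is at most $3/L$ for all these circuits. Hence
  $\Delta\ge1-4/L\ge1-\gamma$.

  For (ii), take $d=\ell=1$ and $W(c,g)=1$ exactly when $c\ne g$. Let
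  $\Pi_1$ consist of the blind policies that enter $0$ twice and $1$
  twice, and let $\Pi_2:=\{\bar\beta_0,\bar\beta_1\}$. The maximum
  in~\eqref{eq:gap} is at least $1/2$ by Lemma~\ref{le:remember}. By
  Lemma~\ref{le:forget} with $M=1$ and $\epsilon=1/(2n)$, the minimum
  is at most
  \begin{align*}
    \min_c\lambda(c)q(c)+\frac1n
    &\le\sqrt{\lambda(0)\lambda(1)\,q(0)q(1)}+\frac1n\\
    &\le\frac14+\frac1n ,
  \end{align*}
  where we used $\lambda(0)+\lambda(1)=1$ and $q(0)+q(1)\le1$.
\end{pf}

\section{Conclusion}

Dynamic programming shows that state feedback is sufficient for
security in turn games. We showed that this conclusion does not
survive a polynomial bound on the size of the policy, unless
$\PSPACE\subseteq\Ppoly$. Assuming one-way functions, it fails even
against blind opponents, for which we determined the worst-case
trade-off between memory and security up to a constant factor. The
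optimal remedy in that setting is simple: draw a short random label at
the start of each game and let the policy depend on it. We have not
determined the weakest assumption under which
Theorem~\ref{th:blind} holds, nor the cost of \emph{finding} the
tables of Lemma~\ref{le:upper}(i). It would also be valuable to know
whether a similar gap arises in games that were not designed to
produce it.

\begin{thebibliography}{99}

\bibitem{shapley} L.~S. Shapley, ``Stochastic games,'' \emph{Proc. Nat.
Acad. Sci.}, vol.~39, pp. 1095--1100, 1953.

\bibitem{adh} S.~Anderson, C.~Darken, and J.~P. Hespanha, ``Zero-sum
turn games using $Q$-learning: finite computation with security
guarantees,'' arXiv:2509.13585, 2025.

\bibitem{silver} D.~Silver \emph{et al.}, ``A general reinforcement
learning algorithm that masters chess, shogi, and Go through
self-play,'' \emph{Science}, vol. 362, pp. 1140--1144, 2018.

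\bibitem{wang} T.~T. Wang \emph{et al.}, ``Adversarial policies beat
superhuman Go AIs,'' in \emph{Proc. ICML}, 2023.

\bibitem{tseng} T.~Tseng, E.~McLean, K.~Pelrine, T.~T. Wang, and
A.~Gleave, ``Can Go AIs be adversarially robust?'' in \emph{Proc.
AAAI}, 2025.

\bibitem{allender} E.~Allender, S.~Arora, M.~Kearns, C.~Moore, and
A.~Russell, ``A note on the representational incompatibility of
function approximation and factored dynamics,'' in \emph{Proc. NIPS},
2002.

\bibitem{liberatore} P.~Liberatore, ``On polynomial sized MDP succinct
policies,'' \emph{J. Artif. Intell. Res.}, vol.~21, pp. 551--577, 2004.

\bibitem{althofer} I.~Alth\"ofer, ``On sparse approximations to
randomized strategies and convex combinations,'' \emph{Linear Algebra
Appl.}, vol. 199, pp. 339--355, 1994.

\bibitem{liptonyoung} R.~J. Lipton and N.~E. Young, ``Simple strategies
for large zero-sum games with applications to complexity theory,'' in
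\emph{Proc. STOC}, 1994.

\bibitem{kleinyoung} P.~Klein and N.~E. Young, ``On the number of
iterations for Dantzig--Wolfe optimization and packing-covering
approximation algorithms,'' \emph{SIAM J. Comput.}, vol.~44, 2015.

\bibitem{lanctot} M.~Lanctot \emph{et al.}, ``A unified game-theoretic
approach to multiagent reinforcement learning,'' in \emph{Proc. NIPS},
2017.

\bibitem{zhangsandholm} B.~H. Zhang and T.~Sandholm, ``Exponential
lower bounds on the double oracle algorithm in zero-sum games,''
arXiv:2405.06797, 2024.

\bibitem{bai} Y.~Bai, C.~Jin, and T.~Yu, ``Near-optimal reinforcement
learning with self-play,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{li} N.~Li, Y.~Jiao, H.~Shan, and S.~Yan, ``Provable memory
efficient self-play algorithm for model-free reinforcement learning,''
arXiv:2512.00351, 2025.

\bibitem{dgz} C.~Daskalakis, N.~Golowich, and K.~Zhang, ``The
complexity of Markov equilibrium in stochastic games,'' in \emph{Proc.
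COLT}, 2023.

\bibitem{dantam} M.~Dantam and R.~Mayr, ``Mean-payoff-parity and
lifting strategies from MDPs to 2-player stochastic games,''
arXiv:2606.19324, 2026.

\bibitem{kaplowitz} B.~G. Kaplowitz \emph{et al.}, ``Epsilon-Nash
equilibria in history-dependent SA-MDPs,'' arXiv:2609.18829, 2026.

\bibitem{kuhn} H.~W. Kuhn, ``Extensive games and the problem of
information,'' in \emph{Contributions to the Theory of Games II}.
Princeton Univ. Press, 1953.

\bibitem{wichardt} P.~C. Wichardt, ``Existence of Nash equilibria in
finite extensive form games with imperfect recall: a counterexample,''
\emph{Games Econ. Behav.}, vol.~63, pp. 366--369, 2008.

\bibitem{hps} J.~Y. Halpern, R.~Pass, and L.~Seeman, ``Computational
extensive-form games,'' in \emph{Proc. ACM EC}, 2016.

\bibitem{impagliazzo} R.~Impagliazzo, ``Hard-core distributions for
somewhat hard problems,'' in \emph{Proc. FOCS}, 1995.

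\bibitem{lfkn} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan,
``Algebraic methods for interactive proof systems,'' \emph{J. ACM},
vol.~39, pp. 859--868, 1992.

\bibitem{shamir} A.~Shamir, ``IP = PSPACE,'' \emph{J. ACM}, vol.~39,
pp. 869--877, 1992.

\bibitem{ab} S.~Arora and B.~Barak, \emph{Computational Complexity: A
Modern Approach}. Cambridge Univ. Press, 2009.

\bibitem{ccf} M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding
frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.

\bibitem{ln} R.~Lidl and H.~Niederreiter, \emph{Finite Fields},
2nd~ed. Cambridge Univ. Press, 1997.

\bibitem{berger} B.~Berger, ``The fourth moment method,'' \emph{SIAM J.
Comput.}, vol.~26, pp. 1188--1207, 1997.

\bibitem{naor} M.~Naor, ``Bit commitment using pseudorandomness,''
\emph{J. Cryptology}, vol.~4, pp. 151--158, 1991.

\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby,
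``A pseudorandom generator from any one-way function,'' \emph{SIAM J.
Comput.}, vol.~28, pp. 1364--1396, 1999.

\end{thebibliography}

\end{document}
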